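# Dynamic Stochastic Variational Inequalities without Monotonicity: Hysteresis, Uniqueness by Noise and Discrete Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study dynamic stochastic variational inequalities (DSVIs) whose second stage is nonmonotone and has several solutions. Each scenario follows a branch of solutions and jumps by a prescribed rule when the branch ends, so the expected response has memory. We assume Lipschitz first-stage data and a solvable second stage with linear growth. The state enters the second stage through an additive term that carries bounded noise with a bounded density. We prove global existence, uniqueness and Lipschitz dependence on the initial data in two cases. In the first, the second stage is polyhedral, with an arbitrary matrix, and the noise is constant in time. In the second, the second stage is semialgebraic, the additive term is $C^{1,1}$, and the noise also has a random linear trend. In both cases almost every scenario is non-Zeno, and time-stepping with step $h$ and $N$ samples has error $O(h+N^{-1/2})$ with a Gaussian tail. Examples show that uniqueness can fail for an unbounded density, and for a nonlinear second stage without the trend.

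**Key words.** Dynamic stochastic variational inequalities, nonmonotone complementarity problems, hysteresis, sample average approximation, time-stepping method.

**AMS subject classifications.** 90C33, 90C15, 47J40, 34A12

## 1. Introduction.

We are concerned with the dynamic stochastic variational inequality (DSVI)

$$\dot x(t)=\gamma\Big\{\Pi_X\Big(x(t)-\mathbb E[\Phi(t,\xi,x(t),y(t,\xi))]\Big)-x(t)\Big\},\qquad x(0)=x_0,\tag{1.1}$$

$$0\in F(y(t,\xi))+u(t,\xi)+\mathcal N_C(y(t,\xi)),\tag{1.2}$$

$$u(t,\xi)=g(t,\omega,x(t))+q+tp,\tag{1.3}$$

on a fixed interval $[0,T]$. The sets $X\subseteq\mathbb R^n$ and $C\subseteq\mathbb R^m$ are nonempty, closed and convex, $F:\mathbb R^m\to\mathbb R^m$ is continuous, and $\gamma\neq0$. The scenario $\xi=(\omega,q,p)$ is a random vector with $q,p\in\mathbb R^m$. We call $u$ the *input* of the second stage and write
$$S(u)=\{y:\ 0\in F(y)+u+\mathcal N_C(y)\}.$$
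The following assumptions are in force in Sections 2–5.

**A.1** The maps $\Phi$ and $g$ are measurable in the scenario and Lipschitz in the other variables, with a constant independent of the scenario. The vectors $\Phi(0,\xi,0,0)$ and $g(0,\omega,0)$ are bounded.

**A.2** $S(u)\neq\emptyset$ for all $u$, and there is $c$ with $|y|\le c(1+|u|)$ for all $y\in S(u)$.

**A.3** The vector $(q,p)$ is bounded, and one of the following holds.

- **Case (i)** $C$ is polyhedral, $F$ is piecewise affine, and $p=0$. Given $\omega$, the vector $q$ has a density bounded by a constant.
- **Case (ii)** $C$ and $F$ are semialgebraic, and $g$ has a derivative in $(t,x)$ that is Lipschitz uniformly in $\omega$. Given $\omega$, the vector $(q,p)$ has a density bounded by a constant.

No monotonicity is assumed. Condition **A.2** holds whenever $C$ is compact, so Case (i) includes box-constrained linear VIs with bounded boxes and *any* matrix. It also includes linear complementarity problems with a strictly copositive matrix.

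DSVIs were introduced by Chen and Shen [9] as a stochastic version of differential variational inequalities [17]. They obtain global well-posedness when the expectation is a Lipschitz function of $(t,x)$. They verify this, and prove convergence of the sample average approximation (SAA), under strong monotonicity or the P-property. For a second stage with several solutions, [9, Section 2.2] follows a strongly regular branch, as in [16, 18]. That result is local in time and requires almost all branches to exist on a common neighborhood of $x_0$. Under a continuous distribution this can fail at once, because some scenarios are arbitrarily close to the end of their branch (Example 6.1).

Later work treats convex second-stage programs, with existence of weak solutions and subsequential convergence [8], and two-stage linear complementarity dynamics [7]. In [6] the response depends on the history of the driving random process, and the first stage is still an ODE in $(t,x)$.

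We continue the branches globally. When a branch ends, the scenario moves to another solution according to a *jump rule*, for instance to the nearest solution that continues. The rule is part of the model. Some such choice is necessary, since arbitrary measurable selections give many trajectories. The second-stage solution now depends on the entire past of $x$, and discontinuously so. We show that averaging over the noise repairs this, for every jump rule in the sense of Definition 2.1. Our contributions are the following.

(i) Under **A.1**–**A.3** the DSVI has exactly one solution. It depends Lipschitz continuously on the initial data, and the expected number of switchings of a scenario is finite (Theorem 4.1).

(ii) Under the same assumptions, SAA combined with Euler's method has error $O(h+\eta)$ outside an event of probability $O(e^{-N\eta^2/c})$ (Theorem 5.1).

(iii) The bounded density cannot be replaced by an $L^r$ density for any $r<\infty$. The division into two cases is also necessary: a piecewise polynomial second stage with uniform static noise can give two solutions (Section 6).

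These results rest on Theorem 3.1. It says that only a fraction $O(\delta)$ of the scenarios can be sent to a different branch by a perturbation of size $\delta$ of the input path.

For a scalar relay, the expected response is a Preisach operator, whose Lipschitz continuity under a bounded density is classical [5, 13]; see [10] for a vector version built from scalar relays. Mielke and Truskinovsky [15] use random biases to obtain a unique limit for a chain of scalar bistable elements. Gurevich and Tikhomirov [12] prove uniqueness for spatially distributed relays under a transversality hypothesis. The proofs for relays rely on their order structure, which a general second stage and a general jump rule do not have. Generic transversality for a prescribed time-dependent problem is studied in [1]. Here the input path is itself unknown, so a quantitative estimate is needed.

Section 2 defines jump rules and solutions. Section 3 proves the sensitivity estimate. Section 4 treats well-posedness, Section 5 discrete approximation, and Section 6 the counterexamples.

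## 2. Sheets, Jump Rules and Responses.

We use standard facts on semialgebraic sets from [3]. The letter $c$ denotes a positive constant that may change from line to line, and $B_R$ is the closed ball of radius $R$ about the origin.

**LEMMA 2.1.** *There are closed semialgebraic sets $E\subseteq W\subseteq\mathbb R^m$, with $\dim W\le m-1$ and $\dim E\le m-2$, that have the following properties.*

*(a) On each component $D$ of $\mathbb R^m\setminus W$, we have $S(u)=\{\sigma(u):\sigma\in\mathcal A(D)\}$. Here $\mathcal A(D)$ is a finite set of continuous semialgebraic maps on $D$ with pairwise distinct values.*

*(b) Each component $\Gamma$ of $W\setminus E$ is a $C^1$ hypersurface with two distinct components $D^-,D^+$ of $\mathbb R^m\setminus W$ on its two sides.*

*(c) In Case (i), $W$ is a finite union of hyperplanes, $E$ contains their pairwise intersections, and the maps $\sigma$ are affine.*

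*Proof.* The graph of $S$ is the image of $\mathbb R^m$ under
$$z\mapsto\big(\Pi_Cz-z-F(\Pi_Cz),\ \Pi_Cz\big),$$
so it has dimension at most $m$. In Case (i) it is a finite union of polyhedra. Each of them either projects into a hyperplane of the $u$-space or is the graph of an affine map over an $m$-dimensional polyhedron. Let $W$ be a finite union of hyperplanes containing the lower-dimensional projections, the boundaries of the other projections, and the sets where two distinct affine maps agree. Let $E$ be the union of the pairwise intersections of these hyperplanes.

In Case (ii), take a cell decomposition adapted to the graph. Over each open cell the graph consists of finitely many disjoint continuous graphs. Triangulate $\mathbb R^m\cup\{\infty\}$ compatibly with the cells. Let $W$ be the $(m-1)$-skeleton. Let $E$ be the union of the $(m-2)$-skeleton and the closure of the set where $W$ is not a $C^1$ hypersurface. ∎

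We call the sets $D$ *chambers*, the sets $\Gamma$ *facets*, and the maps $\sigma$ *sheets*. The lemma remains true if $E$ is enlarged within $W$ by a closed semialgebraic set of dimension at most $m-2$.

**DEFINITION 2.1.** A *jump rule* consists of a pair $(W,E)$ as in Lemma 2.1 and, for every facet, maps $f^+:\mathcal A(D^-)\to\mathcal A(D^+)$ and $f^-:\mathcal A(D^+)\to\mathcal A(D^-)$ such that
$$f^+f^-f^+=f^+,\qquad f^-f^+f^-=f^-.\tag{2.1}$$

Condition (2.1) says that crossing a facet, stepping back and crossing again has the same effect as crossing once. It does not require $f^-f^+$ to be the identity, and this allows hysteresis.

**REMARK 2.1.** Rules that follow strongly regular branches always exist. After enlarging $E$, every sheet extends continuously to the adjacent facets. Indeed, the frontier of its graph has dimension at most $m-1$. Its set of limit values at a generic point of a facet is therefore finite and connected.

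Call $\sigma^-\in\mathcal A(D^-)$ and $\sigma^+\in\mathcal A(D^+)$ *linked* if they have the same limit on the facet and no other sheet has this limit. Let $f^\pm$ exchange the members of each linked pair. Send every other sheet to the linked sheet on the opposite side whose limit is nearest to its own, breaking ties by a fixed order. After a further enlargement of $E$, these choices are constant on each facet. If a facet has no linked pair, select one sheet on each side and send all sheets to these two. In either case (2.1) holds.

A strongly regular solution at a point of a facet is the limit of a linked pair, so this rule extends the local solution of [9, Section 2.2]. "Nearest" can be replaced by any other semialgebraic criterion.

From now on a jump rule is fixed. A continuous path $v:[0,t]\to\mathbb R^m$ is *regular* if it avoids $E$ and its endpoints lie in chambers. The preimages of the facets under a regular path are finitely many disjoint compact sets. We can therefore divide $[0,t]$ into finitely many intervals, on each of which $v$ has its endpoints in chambers and meets at most one facet.

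To such an interval we assign a map on sheets. It is the identity if $v$ enters no chamber other than its initial one. If $v$ starts in $D^-$ and enters $D^+$, it is $f^+$ when $v$ ends in $D^+$, and $f^-f^+$ when $v$ ends in $D^-$. Paths starting in $D^+$ are treated symmetrically. The composition of these maps is the *transport* $\tau_v$. By (2.1), it is unchanged when the division is refined, so it is well defined. Interior division points can be taken rational, which shows that $v\mapsto\tau_v$ is Borel.

**DEFINITION 2.2.** Let $v$ be a continuous path starting in a chamber $D$, and let $\sigma_0\in\mathcal A(D)$. A *response* to $v$ is a function $y(t)\in S(v(t))$ such that
$$y(t)=\sigma_t(v(t)),\qquad \sigma_t=\tau_{v|[0,t]}(\sigma_0),$$
whenever $v|_{[0,t]}$ is regular.

Fix $x_0$ and a measurable selection $y_0(\xi)\in S(u(0,\xi))$. Almost surely $u(0,\xi)$ lies in a chamber, so $y_0$ determines an initial sheet $\sigma_0(\xi)$. A *solution* of the DSVI is a pair $(x,y)$ with the following properties: $x$ is absolutely continuous, $y$ is measurable, $y(\cdot,\xi)$ is a response to $u(\cdot,\xi)$ for a.e. $\xi$, and (1.1) holds for a.e. $t$.

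We need a known volume bound. Let $Y^\delta$ be the closed $\delta$-neighborhood of $Y$. Let $P_i(Y)$ be the supremum of the $i$-dimensional volumes of the orthogonal projections of $Y$ onto $i$-dimensional subspaces. If $Y\subseteq B_R$ ranges over a semialgebraic family, then
$$\operatorname{vol}(Y^\delta)\le c\sum_{i=0}^m\delta^{m-i}P_i(Y).\tag{2.3}$$
This is the bound on covering numbers by Vitushkin variations [19, Theorem 3.5], combined with the uniform bound on the number of components of affine sections. In particular,
$$\operatorname{vol}(Y^\delta)\le c\,\delta^k\quad\text{if }\dim Y\le m-k\text{ and }\delta\le1.\tag{2.4}$$

Define $O_\delta(u)=1$ if $\operatorname{dist}(u,W)\le\delta$. Otherwise, with $D$ the chamber of $u$, put
$$O_\delta(u)=\max_{\sigma\in\mathcal A(D)}\ \sup_{|u'-u|\le\delta}|\sigma(u')-\sigma(u)|.$$

**LEMMA 2.2.** *Fix $R$.*

*(a) $\int_{B_R}O_\delta(u)\,du\le c\delta$ for $0<\delta\le1$.*

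*(b) Let $v$ be a Lipschitz path in $B_R$ of length $\ell$. For a.e. $q$, the path $v+q$ avoids $E$, and*
$$\int_{B_R}\#\{s:v(s)+q\in W\}\,dq\le c\ell.$$

*Proof.* (a) The set $W^\delta$ contributes $c\delta$ by (2.4). Outside it, the oscillation of a coordinate $\sigma_i$ on the ball of radius $\delta$ about $u$ is at most the measure of
$$\{a:\operatorname{dist}(u,\sigma_i^{-1}(a))\le\delta\}.$$
By **A.2**, $a$ ranges over a bounded interval. For a.e. $a$ the level set has dimension at most $m-1$. Apply (2.4) and Fubini's theorem.

(b) The image of $E\times[0,t]$ under $(w,s)\mapsto w-v(s)$ is null. The area formula for the same map on $(W\setminus E)\times[0,t]$ bounds the integral by $\ell$ times the area of $W\cap B_{2R}$, which is finite. ∎

## 3. Sensitivity of Responses under Noise.

A *$\delta$-perturbation* of a path $v$ on $[0,t]$ is a continuous path $v'$ with $\|v'-v\|_\infty\le\delta$. In Case (ii) we require in addition that $v'-v$ have Lipschitz constant at most $\sqrt\delta$.

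We call $v$ *$\delta$-stable* if all its $\delta$-perturbations are regular and have the same initial chamber, final chamber and transport as $v$. Otherwise $v$ is *$\delta$-sensitive*. The sensitive paths form a projection of a Borel set, so they form a universally measurable set.

**THEOREM 3.1.** *Fix $R$, and let $t\le T$ and $\delta>0$.*

*(i) In Case (i), every continuous path $v$ of length $\ell$ satisfies*
$$\operatorname{vol}\{q\in B_R:\ v+q\text{ is }\delta\text{-sensitive}\}\le c(1+\ell)\delta.$$

*(ii) In Case (ii), let $v$ be $C^1$, with $|v|$, $|\dot v|$ and the Lipschitz constant of $\dot v$ at most $R$. Then*
$$\operatorname{vol}\{(q,p)\in B_R\times B_R:\ s\mapsto v(s)+q+sp\text{ is }\delta\text{-sensitive}\}\le c\delta.$$

*The constant $c$ depends only on $R$, $T$, $W$ and $E$.*

We may assume throughout that $\delta$ is small.

### 3.1. The Polyhedral Case.

A path of finite length can turn back near a hyperplane infinitely often, and each turn can change the transport. Counting turns scale by scale gives only $\delta\log(1/\delta)$. We remove the logarithm by inclusion–exclusion along the merge tree of a height function, a standard object in persistent homology [11].

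*Proof of Theorem 3.1(i).* **Step 1: neighborhoods of the hyperplanes.** Let $H$ be one of the hyperplanes of $W$, with unit normal $\nu$ and signed distance $\lambda_H$. A semialgebraic set with empty interior is contained in finitely many graphs of Lipschitz functions over hyperplanes. This follows from the decomposition into L-regular cells [14] and Lipschitz extension.

Apply this to $E\cap H$ inside $H$. We obtain finitely many Lipschitz functions $\chi_i$ on $\mathbb R^m$, constant in the direction $\nu$, and unit vectors $e_i\perp\nu$, such that
$$\chi_i(u+ae_i)=\chi_i(u)+a,\qquad E\cap H\subseteq\bigcup_i\{\chi_i=0\}.$$
Put $r_H=\min\{1,\min_i|\chi_i|\}$, with $r_H=1$ if $m=1$. Let $\Lambda\ge1$ be a Lipschitz constant for all the $\chi_i$ of all the hyperplanes.

There is $\kappa_0\in(0,1]$ such that
$$|\lambda_H|\ge\kappa_0r_H\quad\text{on }H',\qquad\text{for all }H'\ne H.\tag{3.1}$$
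For parallel hyperplanes this follows from $r_H\le1$. Otherwise a point $u\in H'$ lies within $c|\lambda_H(u)|$ of $H\cap H'$, where $r_H$ vanishes.

Set $\kappa=\kappa_0/(4\Lambda)$ and
$$U_H=\{|\lambda_H|<\kappa r_H\},\qquad U_H^+=\{|\lambda_H|<\kappa_0r_H\}.$$
By (3.1), $U_H^+$ meets $W$ only in $H\setminus E$. A connected subset of $U^+_H$ meets at most one facet, because its projection onto $H$ is connected and avoids $E$.

The sets $U_H$ are pairwise disjoint. Suppose that $u\in U_H\cap U_{H'}$ and $r_{H'}(u)\le r_H(u)=r$. The projection $u'$ of $u$ onto $H'$ then satisfies $|\lambda_H(u')|<2\kappa r$ and $r_H(u')\ge3r/4$, which contradicts (3.1).

**Step 2: a criterion for stability.** Put $K=4/\kappa$, and let $w$ be a continuous path on $[0,t]$. Assume, for every $H$:

(a) there is no time at which $|\lambda_H(w)|\le K\delta$ and $r_H(w)\le K\delta$;

(b) $|\lambda_H(w)|>\delta$ at the times $0$ and $t$.

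A *run* along $H$ is the closure of a component of $w^{-1}(U_H)$ on which $|\lambda_H(w)|\le\delta$ at some time. By (a), every time with $|\lambda_H(w)|\le\delta$ belongs to a run, and $r_H(w)>K\delta$ throughout a run. At an endpoint of a run other than $0$ and $t$,
$$|\lambda_H(w)|=\kappa r_H(w)>4\delta.\tag{3.2}$$
Hence there are finitely many runs, and by Step 1 they have disjoint interiors. Assume further:

(c) if $\lambda_H(w)$ is negative at both endpoints of a run, its maximum on the run exceeds $\delta$. If it is positive at both, its minimum is less than $-\delta$.

Then $w$ is $\delta$-stable. To see this, let $w'$ be a $\delta$-perturbation. Outside the interiors of the runs, $w'$ lies in the same chamber as $w$. During a run we have $\delta<\kappa r_H(w)/4$, so the ball of radius $\delta$ about $w(s)$ lies in $U_H^+$. Thus both paths avoid $E$ and can meet only one and the same facet. If the endpoints of the run are on opposite sides of $H$, the two transports over the run agree. If they are on the same side, both paths enter the other side by (c), and the transports agree again.

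**Step 3: reduction to local maxima.** Approximate $v$ within $\delta$ by a polygonal path of length at most $\ell+1$. At the cost of doubling $\delta$, we may thus assume that $v$ is polygonal. We may also assume that each $\lambda_H$ takes distinct values at its vertices. We apply Step 2 to $w=v+q$.

Condition (b) fails on a set of $q\in B_R$ of measure at most $c\delta$. For (a), cover the path by $1+\ell/\delta$ balls of radius $\delta$. Each ball accounts for a set of measure at most $c\delta^2$, as one sees by integrating along $\nu$ and then along $e_i$. So (a) fails on a set of measure at most $c(1+\ell)\delta$.

It remains to treat (c), given (a) and (b). By symmetry we consider one hyperplane $H$ and runs with negative endpoints. Write $q=z+a\nu$, with $z$ in $Z=B_R\cap\nu^\perp$. Let $|\cdot|_Z$ be the $(m-1)$-dimensional measure on $Z$, and put $\lambda(s)=\lambda_H(v(s))$.

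For a closed interval $I\subseteq[0,t]$ and a level $\mu\ge\max_I\lambda$, call $(I,\mu)$ *full* if $I$ contains $0$ or $t$, or if $\min_I\lambda\le\mu-\kappa/2$. Put $\Sigma(I,\mu)=Z$ for a full pair. Otherwise put
$$\Sigma(I,\mu)=\bigcup_i\Big\{z\in Z:\ |\chi_i(v(s)+z)|\le\tfrac2\kappa\big(\mu-\lambda(s)\big)\text{ for some }s\in I\Big\}.\tag{3.10}$$
For an interior local maximum $s_0$ of $\lambda$, put $\mu_0=\lambda(s_0)$. Let $I_-$ and $I_+$ be the largest intervals ending and starting at $s_0$ on which $\lambda\le\mu_0$. Write $\Sigma_\pm(s_0)=\Sigma(I_\pm,\mu_0)$.

Suppose that (c) fails on a run $[s_1,s_2]$. The maximum of $\lambda$ on the run is attained at an interior local maximum $s_0$, and $|\mu_0+a|\le\delta$. Also $s_1\in I_-$ and $s_2\in I_+$. If $s_j\notin\{0,t\}$, then (3.2) gives
$$\mu_0-\lambda(s_j)\ge\tfrac\kappa2\,r_H(v(s_j)+z).$$
It follows that $z\in\Sigma_-(s_0)\cap\Sigma_+(s_0)$. The measure of the corresponding $q$ is therefore at most $2\delta$ times the left-hand side of
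$$\sum_{s_0}\big|\Sigma_-(s_0)\cap\Sigma_+(s_0)\big|_Z\le c(1+\ell).\tag{3.3}$$

**Step 4: proof of (3.3).** Let $\mu$ increase from $\min\lambda$ to $\max\lambda$. Components of $\{\lambda\le\mu\}$ are born at local minima, grow, and merge in pairs at interior local maxima.

A *stage* is the growth of one component from its birth or from a merger until the next merger or the final level. It leads from a bottom pair $(I',\mu')$ to a top pair $(I'',\mu'')$. Its *gain* is $|\Sigma(I'',\mu'')|_Z-|\Sigma(I',\mu')|_Z$, where the second term is omitted if the stage starts with a birth.

At a merger,
$$\Sigma(I_-\cup I_+,\mu_0)=\Sigma_-(s_0)\cup\Sigma_+(s_0).$$
The total measure attached to the components therefore drops by $|\Sigma_-(s_0)\cap\Sigma_+(s_0)|_Z$. This total starts at zero and ends nonnegative. So the sum in (3.3) is at most the sum of all gains.

A stage that starts at a merger with a full bottom pair has gain zero. Consider the remaining stages with a full top pair. Fullness passes to all later stages of a component, so their top intervals have disjoint interiors. At most two of these intervals contain $0$ or $t$. On each of the others, $v$ has length at least $\kappa/2$. These stages contribute at most $(2+2\ell/\kappa)|Z|_Z$.

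Finally, consider a stage whose top pair is not full. Let $\ell'$ be the length of $v$ on $I''\setminus I'$. On this set $\lambda\ge\mu'$, and $\mu''-\mu'\le\ell'$. Fix $i$ and a line $\{z+be_i:b\in\mathbb R\}$ in $\nu^\perp$. On this line, the $i$th condition in the definition of $\Sigma(I,\mu)$ describes the union, over $s\in I$, of the intervals with
$$\text{center }-\chi_i(v(s)+z)\qquad\text{and radius }\tfrac2\kappa(\mu-\lambda(s)).$$
This union is a single interval, because $I$ is connected.

From the bottom to the top of the stage, the old radii grow by at most $2\ell'/\kappa$. The new radii are at most $2\ell'/\kappa$, and the new centers are within $\Lambda\ell'$ of old ones. Hence the interval grows in length by at most $c\ell'$. At a birth it is a single point. Integrating over the lines that meet $Z$ and summing over $i$, we see that the gain is at most $c\ell'$. The sets $I''\setminus I'$ of different stages have disjoint interiors, so these gains add up to at most $c\ell$. This proves (3.3). ∎

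### 3.2. The Semialgebraic Case.

Curved facets can be tangent to each other, and then no analogue of (3.1) holds. The random trend makes nearly tangential crossings rare instead. The nondegeneracy of position and velocity used here is familiar from Bulinskaya's lemma and Rice's formula [2].

*Proof of Theorem 3.1(ii).* Put $u(s)=v(s)+q+sp$ and $\rho=\sqrt\delta$. Let $\nu(w)$ be a unit normal at $w\in W\setminus E$. Suppose that:

(a) $u$ stays at distance greater than $\delta$ from $E$;

(b) $u(0)$ and $u(t)$ are at distance greater than $\delta$ from $W$;

(c) $|\nu(w)\cdot\dot u(s)|>2\rho$ whenever $w\in W\setminus E$ and $|u(s)-w|\le\delta$.

Let $u'$ be a $\delta$-perturbation, and put $u_\theta=u+\theta(u'-u)$ for $\theta\in[0,1]$. Each $u_\theta$ is regular by (a) and (b). If $u_\theta(s)$ lies on a facet, then (c) shows that a local defining function of the facet is strictly monotone along $u_{\theta'}$ near time $s$, for all $\theta'$ near $\theta$. Each crossing is thus isolated and persists uniquely. The finite sequence of chambers and facets visited is locally constant in $\theta$, hence constant. So $u$ is $\delta$-stable.

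By (2.4), condition (b) fails on a set of measure at most $c\delta$. The same holds for (a), since the path is covered by $c/\delta$ balls of radius $\delta$ and $\dim E\le m-2$.

For (c), divide $[0,t]$ into at most $c/\rho$ intervals of length at most $\rho$. Fix one of them, with left endpoint $s_0$, and put $a=u(s_0)$ and $b=\dot u(s_0)$. The map $(q,p)\mapsto(a,b)$ preserves volume, and $(a,b)$ is bounded. If (c) fails on this interval, Taylor's formula gives $a\in Y_b^{c\delta}$, where
$$Y_b=W_b-[0,\rho]\,b,\qquad W_b=\{w\in(W\setminus E)\cap B_{R'}:\ |\nu(w)\cdot b|\le(2+R)\rho\},$$
and $R'$ depends only on $R$ and $T$. These sets form semialgebraic families in $(b,\rho)$.

Let $\alpha(b)$ be the area of $W_b$. The area formula gives $P_m(Y_b)\le c\rho^2\alpha(b)$. For a projection $\pi$ onto a hyperplane, $\pi Y_b$ lies in the union of $\pi W_b$ and the $c\rho$-neighborhood of the boundary of $\pi W_b$. By (2.4), $P_{m-1}(Y_b)\le\alpha(b)+c\rho$. The other $P_i(Y_b)$ are bounded. Hence (2.3) yields
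$$\operatorname{vol}(Y_b^{c\delta})\le c\delta\,(\alpha(b)+\rho).$$
By Fubini's theorem, the integral of $\alpha(b)$ over a bounded set of $b$ is at most $c\rho$. Each time interval therefore contributes at most $c\delta\rho$. Summing over the intervals completes the proof. ∎

## 4. Solution Existence, Uniqueness and non-Zenoness.

Let $x$ be a Lipschitz path, let $u$ be its input (1.3), and let a measurable initial sheet be given. By Lemma 2.2(b) and **A.3**, the input almost surely avoids $E$. For each $t$, it almost surely lies in a chamber at time $t$. Thus the response $y(t,\xi)$ is determined almost surely for each $t$, and
$$G_x(t)=\mathbb E[\Phi(t,\xi,x(t),y(t,\xi))]$$
is well defined. Write $\|x\|_t=\max_{s\le t}|x(s)|$.

**LEMMA 4.1.** *(a) If $|x|,|\dot x|\le R$, then $G_x$ is Lipschitz in $t$, with a constant that depends on $x$ only through $R$.*

*(b) Let $x,x'$ be $C^1$ paths whose values, derivatives and Lipschitz constants of the derivatives are at most $R$. Let $y,y'$ be their responses, with initial sheets $\sigma_0,\sigma_0'$. Then*
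$$\mathbb E|y(t,\xi)-y'(t,\xi)|\le c\Big(\|x-x'\|_t+|\dot x(0)-\dot x'(0)|^2+\mathbb P(\sigma_0\ne\sigma_0')\Big).\tag{4.1}$$
*The same bound holds for $|G_x(t)-G_{x'}(t)|$.*

*Proof.* The inputs and responses are bounded, and the inputs have a common Lipschitz constant $V$. For each $s$, the vector $u(s,\xi)$ has a density bounded by a constant.

(a) For $s<t$ we have almost surely
$$|y(t,\xi)-y(s,\xi)|\le c\,O_{V(t-s)}(u(s,\xi)).$$
Apply Lemma 2.2(a) and **A.1**.

(b) Put $w=u'-u$, so that $\|w\|_t\le c\|x-x'\|_t$. In Case (ii), $\dot w$ has a Lipschitz constant $M$ independent of the scenario, and
$$|\dot w(s)|\le|\dot w(0)|+2\sqrt{M\|w\|_t}\qquad(s\le t).\tag{4.2}$$
Indeed, suppose that $\beta=|\dot w(s)|-|\dot w(0)|>0$. Then $s\ge\beta/M$, and $w$ moves by at least $\beta^2/(2M)$ on $[s-\beta/M,s]$. This gives (4.2).

In both cases, therefore, $u'$ is a $\delta$-perturbation of $u$ on $[0,t]$ with
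$$\delta=c\big(\|x-x'\|_t+|\dot x(0)-\dot x'(0)|^2\big).$$
We may assume $\delta\le1$. By Theorem 3.1, applied conditionally on $\omega$, the path $u$ is $\delta$-sensitive with probability at most $c\delta$. If it is $\delta$-stable and $\sigma_0=\sigma_0'$, the two responses are on the same sheet at time $t$. They then differ by at most $cO_\delta(u(t,\xi))$. Lemma 2.2(a) gives (4.1), and **A.1** gives the last assertion. ∎

**THEOREM 4.1.** *Assume **A.1**–**A.3** and fix any jump rule.*

*(i) For every $x_0$ and every measurable initial selection $y_0$, the DSVI has a solution on $[0,T]$. The path $x$ is unique and $C^1$, with a Lipschitz derivative. For each $t$, the value $y(t,\xi)$ is unique almost surely.*

*(ii) Almost every scenario meets $W$ only finitely often, and the expected number of such times is finite.*

*(iii) If $(x,y)$ and $(x',y')$ are solutions with $x_0,x_0'$ in a fixed bounded set, then*
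$$\|x-x'\|_T+\sup_{t\le T}\mathbb E|y(t,\xi)-y'(t,\xi)|\le c\big(|x_0-x_0'|+\mathbb P(\sigma_0\ne\sigma_0')\big).$$

*Proof.* (i) By **A.1**–**A.3**, the right-hand side of (1.1) has norm at most $c_0(1+|x(t)|)$, whichever second-stage solutions are used. Let $v_0$ be its value at $t=0$. Let $\mathcal X$ be the set of $C^1$ paths such that
$$x(0)=x_0,\qquad\dot x(0)=v_0,\qquad|\dot x(t)|\le c_0(1+|x_0|)e^{c_0t},$$
and $\dot x$ has Lipschitz constant at most $M$. This set is nonempty and complete in the uniform norm. Define
$$(\mathcal Tx)(t)=x_0+\gamma\int_0^t\big\{\Pi_X(x(s)-G_x(s))-x(s)\big\}\,ds.$$
The bound on $|\dot x|$ is preserved by $\mathcal T$. By Lemma 4.1(a), the derivative of $\mathcal Tx$ has a Lipschitz constant that does not depend on $M$. Taking $M$ to be this constant, we obtain $\mathcal T\mathcal X\subseteq\mathcal X$.

By Lemma 4.1(b),
$$\|\mathcal Tx-\mathcal Tx'\|_t\le c\int_0^t\|x-x'\|_s\,ds\qquad(x,x'\in\mathcal X).$$
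A power of $\mathcal T$ is therefore a contraction, and $\mathcal T$ has a unique fixed point. Conversely, every solution lies in $\mathcal X$, by Grönwall's inequality and Lemma 4.1(a).

(ii) Apply Lemma 2.2(b) for fixed $\omega$ and $p$, and use the bound on the density.

(iii) Let $d_0=|x_0-x_0'|+\mathbb P(\sigma_0\ne\sigma_0')$. Lemma 2.2(a) gives $|\dot x(0)-\dot x'(0)|\le cd_0$. Lemma 4.1(b) then gives
$$|\dot x(t)-\dot x'(t)|\le c(\|x-x'\|_t+d_0).$$
Grönwall's inequality and (4.1) finish the proof. ∎

## 5. Sample Average Approximation and Time-stepping.

Let $\xi^i=(\omega^i,q^i,p^i)$, $i=1,\dots,N$, be independent copies of $\xi$. Let $T/h$ be an integer, and put $t_k=kh$.

**Algorithm 5.1.** Start from $x_0$, $y_0^i=y_0(\xi^i)$ and $u_0^i=u(0,\xi^i)$. For $k\ge0$, set
$$x_{k+1}=x_k+h\gamma\Big\{\Pi_X\Big(x_k-\frac1N\sum_{i=1}^N\Phi(t_k,\xi^i,x_k,y_k^i)\Big)-x_k\Big\},$$
$$u_{k+1}^i=g(t_{k+1},\omega^i,x_{k+1})+q^i+t_{k+1}p^i.$$
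Obtain $y_{k+1}^i$ by continuing the response along the segment from $u_k^i$ to $u_{k+1}^i$.

Let $\hat x$ and $\hat u^i$ be the piecewise linear interpolants. Then $y_k^i$ is the value at $t_k$ of a response to $\hat u^i$. Where Definition 2.2 leaves this value free, any solution of the second stage may be used.

The sampled right-hand side is discontinuous, and $\hat x$ depends on all the samples. Theorem 3.1 handles both difficulties, because its exceptional set depends only on the exact input and serves for all perturbations at once.

**THEOREM 5.1.** *Assume **A.1**–**A.3**, and let $(x,y)$ be the solution in Theorem 4.1. There is $c$, independent of $N$, $h$ and $\eta>0$, such that with probability at least $1-c\exp(-N\eta^2/c)$,*
$$\|\hat x-x\|_T+\max_k\frac1N\sum_{i=1}^N|y_k^i-y(t_k,\xi^i)|\le c(h+\eta).$$

*Proof.* Put $\varepsilon=h+\eta$. The iterates satisfy the same a priori bounds as the solution. We may therefore assume that $\varepsilon$ is small and $N\eta^2\ge1$. Let
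$$s_j=j\varepsilon,\qquad\delta_j=A\varepsilon e^{Bs_j}\qquad(0\le j\le T/\varepsilon),$$
where $A,B\ge1$ are chosen below. The constants $c_1,\dots,c_4$ and $L$ do not depend on $A$ or $B$. The required smallness of $\varepsilon$ may depend on them.

Let $V$ be a Lipschitz constant of the exact inputs. Define
$$\Theta_j(\xi)=\mathbf 1\{u(\cdot,\xi)\text{ is }\delta_j\text{-sensitive on }[0,s_j]\}+O_{\delta_j+V\varepsilon}(u(s_j,\xi)).$$
These variables are bounded. By Theorem 3.1 and Lemma 2.2(a), $\mathbb E\Theta_j\le c_1\delta_j$. Let $\Delta_j$ be the norm of the difference between the sample mean and the expectation of $\Phi(s_j,\xi,x(s_j),y(s_j,\xi))$. Consider the event
$$\frac1N\sum_i\Theta_j(\xi^i)\le2c_1\delta_j\ \text{ and }\ \Delta_j\le\sqrt\varepsilon\ \text{ for all }j,\qquad\varepsilon\sum_j\Delta_j\le c_2\varepsilon.\tag{5.1}$$

By the multiplicative Chernoff bound and Hoeffding's inequality [4], the first two conditions fail with probability at most $(c/\varepsilon)e^{-N\varepsilon/c}$. Since $N\varepsilon\ge1/\varepsilon$, the factor $1/\varepsilon$ can be absorbed in the exponential. The variable $\varepsilon\sum_j\Delta_j$ has mean at most $cN^{-1/2}\le c\varepsilon$. It changes by at most $c/N$ when one sample is changed. The bounded differences inequality [4] now shows that (5.1) has probability at least $1-ce^{-N\varepsilon^2/c}$. We work on this event.

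Let $e_k$ and $e_k'$ be the suprema on $[0,t_k]$ of $|\hat x-x|$ and $|\dot{\hat x}-\dot x|$, with $e_0'=0$. There is $L\ge1$ such that
$$\|\hat u^i-u(\cdot,\xi^i)\|_{t_k}\le L(e_k+h).$$
In Case (ii), we can also arrange that this difference has Lipschitz constant at most $L(e_k+h+e_k')$ on $[0,t_k]$. Put $j(k)=\lfloor t_k/\varepsilon\rfloor$. We prove by induction that
$$L(e_k+h)\le\delta_{j(k)},\qquad L(e_k+h+e_k')\le\sqrt{\delta_{j(k)}}.\tag{5.2}$$
This holds for $k=0$ if $A\ge L$ and $\varepsilon$ is small.

Suppose that (5.2) holds for an index $l$, and put $j=j(l)$. Then $\hat u^i$ is a $\delta_j$-perturbation of $u(\cdot,\xi^i)$ on $[0,s_j]$. During $[s_j,t_l]$, both paths stay within $\delta_j+V\varepsilon$ of $u(s_j,\xi^i)$. The definition of $\Theta_j$ and the boundedness of the responses give
$$|y_l^i-y(s_j,\xi^i)|+|y(t_l,\xi^i)-y(s_j,\xi^i)|\le c\,\Theta_j(\xi^i).\tag{5.3}$$
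Now compare the $l$th step of the algorithm with (1.1) at time $s_j$. By (5.1), (5.3) and the Lipschitz continuity of $\dot x$,
$$|\dot{\hat x}(t)-\dot x(t)|\le c_3(\delta_{j(l)}+\Delta_{j(l)})\qquad(t_l<t<t_{l+1}).\tag{5.4}$$

Assume (5.2) for all $l\le k$, and write $\delta=\delta_{j(k+1)}$. At most $2\varepsilon/h$ indices $l$ share one value of $j(l)$. Also $e^{B\varepsilon}\le2$ for small $\varepsilon$. Integrating (5.4) and using (5.1), we find
$$e_{k+1}+h\le\frac{2c_3}{B}\,\delta+c_4\varepsilon,\qquad e_{k+1}'\le c_3(\delta+\sqrt\varepsilon).$$
Choose $B\ge4c_3L$ and $A\ge\max\{L,\,2c_4L,\,(2c_3L)^2\}$. The first inequality of (5.2) follows for $k+1$. The left-hand side of the second is at most
$$(1+c_3L)\delta+\tfrac12\sqrt\delta,$$
which is at most $\sqrt\delta$ when $\varepsilon$ is small. This completes the induction. Since $\delta_j\le Ae^{BT}\varepsilon$, the theorem follows from (5.1)–(5.3). ∎

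**REMARK 5.1.** In Case (i) with bounded $C$, the noise need not be bounded. It suffices that its conditional density be at most $c(1+|q|)^{-m-1}$, which allows Gaussian noise. Indeed, the responses are then bounded and the sheets are affine. The constants in Lemma 2.2 and Theorem 3.1(i) do not depend on the center of the ball over which the noise ranges. These estimates can therefore be summed over unit cubes.

## 6. Two Examples of Nonuniqueness.

In both examples $n=1$, $X=\mathbb R$, $\gamma=1$, $x_0=0$ and $p=0$. Thus (1.1) reads $\dot x=-\mathbb E\Phi$.

**EXAMPLE 6.1 (an unbounded density).** Let $C=[0,1]$, $F(y)=-y$, $u=q-x$ and $\Phi=-y$. The second stage has the solution $y=0$ for $u\ge0$, the solution $y=1$ for $u\le1$, and the solution $y=u$ for $0<u<1$. Let $\mathbb P(q\le s)=s^\beta$ on $[0,1]$, with $0<\beta\le1$, and start every scenario at $y=0$.

Under the rule of Remark 2.1, a scenario jumps to $y=1$ when $x$ exceeds $q$, and it stays there. Hence $\dot x=x^\beta$ while $x\le1$. For $\beta<1$, both
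$$x=0\qquad\text{and}\qquad x=((1-\beta)t)^{1/(1-\beta)}$$
are solutions near $t=0$. The density belongs to $L^r$ for $r<1/(1-\beta)$. So no finite exponent $r$ can replace boundedness in **A.3**.

For $\beta=1$, Theorem 4.1 applies. The local result of [9, Section 2.2] does not, since the initial branch of scenario $q$ exists only for $x\le q$. Without a jump rule, uniqueness fails here too: moving all scenarios to $y=1$ at any time $t_0$ gives the trajectory $(t-t_0)_+$.

**EXAMPLE 6.2 (a nonlinear second stage with static noise).** This example satisfies all the hypotheses of Case (i) except that $F$ is not piecewise affine. It satisfies all those of Case (ii) except that there is no random trend.

Let $C=\mathbb R^2$ and $\varphi(s)=\min\{s^4,1\}$. Let $\psi(y_1,\cdot)$ be the continuous piecewise affine function with values $\varphi(y_1),-2,2,-\varphi(y_1)$ at the nodes $0,1,2,3$, and with slope $1$ outside $[0,3]$. Put $F(y)=-(y_1,\psi(y_1,y_2))$. Then **A.2** holds and $y_1=u_1$. Write $\varphi=\varphi(u_1)$. For $|u_2|<2$, the solutions include three branches:

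$$\begin{aligned}
\sigma_1:&\quad y_2=u_2-\varphi<0 &&(u_2<\varphi),\\
\sigma_2:&\quad y_2=3+u_2+\varphi>3 &&(u_2>-\varphi),\\
\sigma_3:&\quad y_2=1+(u_2+2)/4\in(1,2).
\end{aligned}$$

Take a jump rule that joins all linked pairs and, for $0<u_1<1$, sends $\sigma_1$ to $\sigma_2$ and $\sigma_2$ to $\sigma_3$ where they end. The targets continue across the respective curves, so (2.1) holds.

Let $q$ be uniform on $(0,1)\times(-1,0)$, and start all scenarios on $\sigma_1$. Let $g(t,x)=(0,z(t)+x)$, with $z$ defined below. A scenario reaches $\sigma_3$, and then stays there, exactly when $u_2$ has exceeded $\varphi(q_1)$ and has later fallen below $-\varphi(q_1)$.

Take $T=1/2$. For $j\ge2$, put $a_j=2^{-16j}$ and $n_j=2^{7j}$, and split $[2^{-j},2^{-j+1}]$ into halves. On the first half, let $z$ consist of $n_j$ rescaled copies of one smooth profile with zero slope at both ends. Each copy rises by $5a_j$ and then falls by $a_j$. On the second half, let $z$ be constant. Set $z(0)=0$. Since $a_jn_j^24^j=1$, the derivative of $z$ is Lipschitz.

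Let $x^*=2a_j$ on the first half. On the second half, let $x^*$ increase from $2a_j$ to $2a_{j-1}$ along a fixed smooth profile with zero slope at both ends. Then $x^*(0)=0$, and $|\ddot x^*|\le c\,2^{-14j}$ on the $j$th interval.

Let $Q$ be the union of the closed ranges of the descents of $z$. Choose a Lipschitz function $\chi$ that equals $1$ on $[1,2]$ and vanishes outside $(0,3)$. Put
$$\Phi(t,\xi,x,y)=-k(t)\,\mathbf 1\{-q_2\notin Q\}\,\chi(y_2).$$
Along $x=0$, a scenario can reach $\sigma_3$ only if $-q_2\in Q$. Thus $x=0$ is a solution for every choice of $k$.

Along $x^*$, let $D(t)$ be the probability that $-q_2\notin Q$ and the scenario is on $\sigma_3$ at time $t$. On the second half of the $j$th interval, $z+x^*$ is nondecreasing, so $D$ has a constant value $D_j$. On the first half, the $n_j$ descents of $z+x^*$ have disjoint ranges of length $a_j$, and these ranges avoid $Q$. A scenario reaches $\sigma_3$ if $-q_2$ lies in the open middle half of one of these ranges and $\varphi(q_1)\le a_j/4$. Hence
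$$D_j\ge n_j\cdot\frac{a_j}2\cdot\Big(\frac{a_j}4\Big)^{1/4}\ge2^{-13j-2}.$$

Define $k=\dot x^*/D_j$ on the second half of the $j$th interval, and $k=0$ elsewhere. Then $k$ is continuous and $|\dot k|\le c\,2^{-j}$ on the $j$th interval, so **A.1** holds. Along $x^*$ we have $-\mathbb E\Phi=kD=\dot x^*$. Therefore $x^*\not\equiv0$ is a second solution with the same initial data.

## 7. Conclusion.

Monotonicity of the second stage is not needed for a DSVI to be well posed. Under **A.1**–**A.3**, every jump rule gives a unique global solution, and the sampled time-stepping scheme converges with the Euler and Monte Carlo orders. Static noise suffices for polyhedral problems. It does not suffice for all semialgebraic problems, while noise with a random trend does.

Our results take $F$ and $C$ to be deterministic and the jump rule to be given. We have not treated random matrices under static noise. Nor have we determined which jump rules arise as limits of a fast adjustment process in the second stage.
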